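# A $k^{-2/3}$ Law for Data-Dependent Projection in Gaussian Least Square Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how the expected risk of projected least square regression can decay with the projected dimension $k$ at a generation cost of $O(k)$ matrix-vector products. The setting is Gaussian linear regression with an unknown covariance $\Sigma$ of bounded norm, coefficients of bounded norm, unit noise and $p=O(n)$ features, with $k$ fixed as $n\to\infty$. We study the partial least squares projection followed by least squares on a few held-out points. On every such instance, its risk is within $O(k^{-2/3})$ of the best rotation-invariant predictor, even one that is tailored to the instance and has unlimited computation. No method that computes a linear predictor from $k$ rounds of boundedly many matrix-vector products achieves a better worst-case order. When $\operatorname{tr}\Sigma^2$ is of order $n$, the projection is asymptotically optimal among these methods on each instance and for each $k$.**

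***Index Terms*—data-dependent projection, least square regression, Krylov subspace, instance optimality**

## I. Introduction

Random projection (RP) accelerates least square regression by fitting the model in a space of low dimension $k$ [1], [2]. Letting the projection depend on the data matrix $X$ can reduce the dimension needed [3]. Sturges, Yang, Shafaei and Lan [4] proposed D²RP, the projection $(WX)^T$ with Gaussian $W$, which takes only $k$ matrix-vector products to generate.

That work leaves two questions. How good can the tradeoff between computation and dimension be? And how does the *expected squared* error decay with $k$? Its $O(e^{-k/n})$ bound concerns unsquared training error, and is of constant order when $k\ll n$.

We answer both questions for Gaussian data with bounded covariance and coefficient norms, unit noise and $p=O(n)$, when $k$ is fixed and $n$ grows. The covariance spectrum and its alignment with the signal are otherwise arbitrary. We keep the form $(WX)^T$ and the $O(k)$ cost, but build $W$ from the labels as in partial least squares [5]. Our benchmark is the best predictor that knows the instance up to a rotation of the features. It is at least as accurate as RP, D²RP, their ensembles, ridge regression and principal component regression (PCR), each tuned to the instance.

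We show that $k$ dimensions come within $O(k^{-2/3})$ of this benchmark (Theorem II.5), and that $k$ rounds of matrix-vector products cannot do better in the worst case (Theorem III.2). Thus $\Theta(\epsilon^{-3/2})$ products are necessary and sufficient to come within $\epsilon$ of every rotation-invariant method. If $\operatorname{tr}\Sigma^2$ is of order $n$, we also find the exact asymptotic tradeoff on each instance (Theorem III.1).

The rate has a geometric source. The optimal spectral filter need not be uniformly smooth, but it is a function of a point that moves along a plane curve of bounded length.

## II. Krylov Projection for Least Square Regression

Let $(x_i,y_i)$, $i\le n+1$, be i.i.d. with
$$x_i\sim N(0,\Sigma),\qquad y_i=x_i^T\beta+\xi_i,\qquad \xi_i\sim N(0,1)\text{ independent of }x_i .$$
The first $n$ pairs form the training data $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^n$. The risk of a prediction $\hat y$ is $\mathbb E(y_{n+1}-\hat y)^2$. Fix $\Gamma,B\ge1$. Throughout, instances satisfy
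$$p\le\Gamma n,\qquad 0\prec\Sigma\preceq I,\qquad \|\beta\|\le B. \tag{1}$$
A term $o(1)$ vanishes as $n\to\infty$, uniformly over instances, with $k,\Gamma,B$ and other named constants fixed. The symbol $\lesssim$ hides constants depending only on $B$. We write $\|b\|_\Sigma^2=b^T\Sigma b$ and $\rho(F)=\int F\,d\rho$.

---
**Algorithm 1** Regression with the Krylov Projection

**Input:** training data $(X,Y)$, projected dimension $k$

1. Hold out $\lceil\sqrt n\rceil$ pairs as $(X_2,Y_2)$, and call the rest $(X_1,Y_1)$.
2. Let $W$ have rows $Y_1^T(X_1X_1^T)^j$ for $0\le j<k$, and set $R=(WX_1)^T$.
3. Output $\hat\beta=R(X_2R)^+Y_2$.
---

The algorithm uses $k$ products with $X$ and $k$ with $X^T$. Denote its risk by $\mathrm{Err}_k$. The benchmark is
$$\mathrm{OPT}=\inf_{\mathcal A}\ \sup_{U\in O(p)}\ \big\{\text{risk of }\mathcal A\text{ on }(U\Sigma U^T,U\beta)\big\}, \tag{2}$$
where $\mathcal A$ ranges over all randomized functions of $(X,Y,x_{n+1})$. A method whose risk is unchanged by rotating the features has risk at least $\mathrm{OPT}$.

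### A. Data in the Projected Space

Put $N=n+1$ and take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Set $\theta_j=\sqrt{\lambda_j}\beta_j$, $\lambda_0=0$ and $\theta_0=1$. The normalized Gram matrix and the label vector of all $N$ points are
$$K=\frac1N\sum_j\lambda_jg_jg_j^T,\qquad y=\sum_j\theta_jg_j,$$
where $G=[g_0,\dots,g_p]$ is standard Gaussian and $g_0=\xi$.

We describe them by deterministic measures. Let $\gamma=N^{-1}\sum_{j\ge1}\lambda_j^2\delta_{\lambda_j}$, with total mass $w^2$, and let $\tau=\operatorname{tr}\Sigma/N$. Define
$$Z(\omega)=\omega+\tau+\int\frac{\gamma(d\lambda)}{\omega-\lambda},\qquad D(\omega)=\int\frac{\gamma(d\lambda)}{|\omega-\lambda|^2}.$$
Then $\operatorname{Im}Z=(1-D)\operatorname{Im}\omega$. By Biane [6], $Z$ maps $\{\omega\in\mathbb C^+:D<1\}$ conformally onto $\mathbb C^+$ and extends to a homeomorphism of the closures. Write $\omega(z)$ for its inverse, and put $m=-1/\omega$.

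Let $\nu_j$ be the probability measure with Stieltjes transform $1/(\lambda_j-\omega(z))$, and set
$$\rho=\nu_0,\qquad \nu=\sum_{j\ge1}\theta_j^2\nu_j,\qquad \mu=\rho+\nu .$$
The density of $\nu_j$ at $s\in\mathbb R$ is $\operatorname{Im}\omega(s)/(\pi|\omega(s)-\lambda_j|^2)$. The only possible singular part is an atom of $\rho$ where $\omega=0$. Hence $d\mu=v\,d\rho$, with
$$v=1+\sum_{j\ge1}\frac{\theta_j^2|\omega|^2}{|\omega-\lambda_j|^2}=1+\sum_{j\ge1}\frac{\theta_j^2}{|1+\lambda_jm|^2}. \tag{3}$$
At $z\in\mathbb C^+$, the same formula gives the ratio of the Poisson integrals of $\mu$ and $\rho$. Put $\Phi=\int v^{-1}d\rho$, which lies in $[(1+B^2)^{-1},1]$. For any real polynomial $F$,
$$2\rho(F)-\mu(F^2)=\Phi-\int(F-1/v)^2\,d\mu. \tag{4}$$

We record some elementary bounds. Let $t_0$ be the least $t\ge0$ with $D(-t)\le1$. Put $s_0=Z(-t_0)\ge 0$ and $L=4(1+w)$. Then
$$|z-s_0|\le4|\omega(z)|,\qquad \operatorname{supp}\mu\subset[s_0,s_0+L],\qquad \int\frac{d\nu(s)}{s-s_0}\le\frac{8B^2}{L}. \tag{5}$$
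For the first bound, $Z$ is 2-Lipschitz on $\{D\le1\}$ by Cauchy–Schwarz, and $D(-|\omega|)\le D(\omega)\le 1$ gives $|\omega|\ge t_0$. For the second, $\omega(s)$ is real and negative when $s<s_0$, while $D(\omega)=1$ forces $|\omega|\le1+w$. The last integral equals $\sum_{j\ge1}\theta_j^2/(\lambda_j+t_0)\le B^2/(1+t_0)$, and $1+t_0\ge w$.

Finally, at a real $s$ with $\operatorname{Im}\omega>0$ we have $D=1$, and so
$$\operatorname{Re}Z'(\omega)=2(\operatorname{Im}\omega)^2\int\frac{\gamma(d\lambda)}{|\omega-\lambda|^4}\ \ge\ \frac{2(\operatorname{Im}\omega)^2}{w^2}. \tag{6}$$

Our first lemma is a weak form of the anisotropic local law [7]. We prove it because we assume no regularity of the spectrum.

**Lemma II.1.** *Fix $\delta>0$. Let $z$ stay in a compact subset of $\mathbb C^+$, or let $z=s+i\eta$ with $\operatorname{Im}\omega(s)\ge\delta$ and $N^{-2/3}\le\eta=o(1)$. Put $Q=(K-z)^{-1}$. For deterministic $a,b$ of bounded norm, in probability,*
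$$\frac{\operatorname{tr}Q}N=m(z)+o(1),\qquad \frac{(Ga)^TQ(Gb)}N=\sum_j\frac{a_jb_j}{\lambda_j-\omega(z)}+o(1).$$
*In the second case, $\omega(z)=\omega(s)+o(1)$.*

*Proof.* Write $m_N=\operatorname{tr}Q/N=-1/\omega_N$. On compact subsets of $\mathbb C^+$, the statement $m_N-m\to0$ is the Marchenko–Pastur law for general covariance [8]. Uniformity follows by padding $\Sigma$ with zeros and passing to subsequences.

For a set $S$ of at most two columns, let $Q_S$ be the resolvent with those columns removed, and put $T=G_S^TQ_SG_S/N$. The Woodbury identity gives
$$G_S^TQG_S/N=T\big(I+\operatorname{diag}(\lambda_j)_{j\in S}\,T\big)^{-1}.$$
With $\eta=\operatorname{Im}z$, we have $\|Q_S\|_F^2=\operatorname{Im}\operatorname{tr}Q_S/\eta$ and $\operatorname{tr}Q-\operatorname{tr}Q_S=O(1/\eta)$. Concentration of Gaussian quadratic forms and a net in $\eta$ therefore give $\|T-m_NI\|\le N^{-1/7}(1+|m_N|)$. This holds with probability tending to one, for all $S$ and all bounded $\eta\ge N^{-2/3}$ at once.

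Suppose $\omega_N$ lies in a compact subset of $\mathbb C^+$. Then the numbers $|1+\lambda_jm_N|$ are bounded below, so uniformly in $j,l$,
$$g_j^TQg_l/N=\mathbf 1_{j=l}/(\lambda_j-\omega_N)+o(1). \tag{7}$$
Substituting into $1+zm_N=\operatorname{tr}(KQ)/N$ gives $Z(\omega_N)=z+o(1)$.

In the second case, (6) shows that $Z$ is bi-Lipschitz on a disc of constant radius $r$ about $\omega(s)$. Choose a constant $\eta_0$ such that $\omega(s+i\eta)$ is within $r/4$ of the center for $\eta\le\eta_0$. At $\eta_0$, the global law puts $\omega_N$ in the disc. As $\eta$ decreases, $\omega_N$ moves continuously and is within $o(1)$ of $\omega(z)$ while it remains in the disc. So it never leaves, and (7) holds with $\omega(z)$ in both cases.

Flipping the signs of columns of $G$ preserves $K$ and the law of $G$. Averaged over these signs, $|\sum_{j\ne l}a_jb_l\,g_j^TQg_l/N|^2$ is at most $2\|a\|^2\|b\|^2\max_{j\ne l}|g_j^TQg_l/N|^2=o(1)$. □

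All moments of $\|G\|/\sqrt N$ are bounded. So for each polynomial $F$, in every $L^r$,
$$\frac{\operatorname{tr}F(K)}N=\rho(F)+o(1),\quad \frac{g_j^TF(K)g_j}N=\nu_j(F)+o(1),\quad \frac{y^TF(K)y}N=\mu(F)+o(1). \tag{8}$$
Expanding at infinity shows that the moments of these measures depend on $N$ only through polynomials in the numbers $\operatorname{tr}\Sigma^l/N$. Thus (8) survives a change of $o(n)$ in the sample size.

**Lemma II.2.** *Let $\mathcal K$ be the column space of $R$, built from $n_1=n-o(n)$ points. There is a linear map $F\mapsto b_F$ on polynomials of degree at most $k$, sending $\{F:\rho(F)=1\}$ onto $\mathcal K$, such that*
$$\rho(F)^2+\|\rho(F)\beta-b_F\|_\Sigma^2=\mu(F^2)+o(1) \tag{9}$$
*in $L^1$, uniformly over $F$ with bounded coefficients. If such an $F$ has $\rho(F)=1$, then $\mathrm{Err}_k\le\mu(F^2)+o(1)$.*

*Proof.* By the preceding remark we may write the proof for $n_1=n$. Put $r_j=N^{-1}X^T(XX^T/N)^jY$, so that $r_0,\dots,r_{k-1}$ span $\mathcal K$. For $F(s)=\sum_lF_ls^l$, define
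$$b_F=-\sum_{j<k}r_j\sum_{l>j}F_l\,\rho(s^{l-1-j}).$$
The coefficients depend on $F_1,\dots,F_k$ through a unit triangular map, and $F_0$ is free. This gives surjectivity.

Expand $(K^ly)_N$ as a sum over paths, and split each path at its last visit to the index $N$:
$$(K^ly)_N=(K^l)_{NN}\,y_N+\sum_{j<l}(K^{l-1-j})_{NN}\,x_N^Tr_j .$$
The law of $K$ is invariant under orthogonal conjugation, so $(K^l)_{NN}=\rho(s^l)+o(1)$ in every $L^r$. Hence $(F(K)y)_N=\rho(F)y_N-x_N^Tb_F+o(1)$ in $L^2$. By exchangeability and (8), the left side has second moment $\mu(F^2)+o(1)$. This proves (9) in expectation. The left side of (9), as a function of $G$, has gradient norm at most $N^{-1/2}$ times a polynomial in $\|G\|/\sqrt N$. The Gaussian Poincaré inequality bounds its variance by $O(1/N)$.

Lastly, least squares with $k'\le k$ Gaussian features and $n_2$ fresh points has risk $1+k'/(n_2-k'-1)$ times the best risk on those features. Take $n_2=\lceil\sqrt n\rceil$. □

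### B. Least Square Regression in the Projected Space

By (4) and Lemma II.2, the projection nearly achieves risk $1/\Phi$ once a polynomial of degree $k$ approximates $1/v$. We first show that the benchmark can do no better.

**Theorem II.3.** *Under (1), $\mathrm{OPT}\ge1/\Phi-o(1)$.*

*Proof.* Draw $U$ in (2) uniformly. The law of the rotated features, given the original ones, depends only on $K$. It therefore suffices to consider predictions $\hat y$ that are functions of $(K,y_1,\dots,y_n)$. Put $\psi=\mathbb E[\xi\mid K,y]$. Then
$$1=\mathbb E[(y_N-\hat y)\xi_N]=\mathbb E[(y_N-\hat y)\psi_N].$$
Cauchy–Schwarz and exchangeability give $1/\mathrm{OPT}\le\mathbb E\|\psi\|^2/N=1-\mathbb E\|\xi-\psi\|^2/N$. So it is enough to prove
$$\mathbb E\|\xi-\psi\|^2/N\ \ge\ \int(1-1/v)\,d\rho-o(1). \tag{10}$$

*Step 1: two eigenvalues.* From now on, coordinates refer to an eigenbasis of $K$, with eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$. For $\kappa_i>0$, let $e_i$ be the matching right singular vector of the $N\times p$ feature matrix. Then $y_i=\sqrt{N\kappa_i}\,e_i^T\beta+\xi_i$. Given $K$, the frame $(e_i)$ has density proportional to $\exp(-H)$ against the uniform measure, where
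$$H=\frac N2\sum_i\kappa_iM_{ii},\qquad M_{ij}=e_i^T\Sigma^{-1}e_j .$$
Differentiate along the rotation $\dot e_i=e_j$, $\dot e_j=-e_i$. This gives $\dot H=N(\kappa_i-\kappa_j)M_{ij}$ and $\ddot H=N(\kappa_i-\kappa_j)(M_{jj}-M_{ii})$. Integration by parts yields
$$\mathbb E[\dot H^2\mid K]=\mathbb E[\ddot H\mid K]=N(\kappa_i-\kappa_j)(a_j-a_i),\qquad a_i=\mathbb E[M_{ii}\mid K].$$
The positive eigenvalues are almost surely distinct, so $a_i$ is nondecreasing in $i$. Also $0\le a_i\le\mathbb E[\|G\|^2\mid K]/(N\kappa_i)$.

Given both $K$ and $y$, the frame has density proportional to $\exp(-H-\|\xi\|^2/2)$. Its logarithmic derivative along the same rotation has mean zero. With $r=\sqrt{\kappa_i/\kappa_j}$, this reads
$$A_{ij}:=r\psi_iy_j-r^{-1}\psi_jy_i=\mathbb E\big[\dot H+(r-r^{-1})\xi_i\xi_j\mid K,y\big].$$
Therefore
$$\mathbb E[A_{ij}^2\mid K]\le N(\kappa_i-\kappa_j)(a_j-a_i)+(r-r^{-1})^2. \tag{11}$$

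*Step 2: short windows.* Fix $\delta>0$ and let $\mathcal B=\{s\ge s_0+\delta^{1/3}:\operatorname{Im}\omega(s)\ge\delta\}$. Put $\eta=N^{-2/3}$ and $\eta'=N^{-3/5}$. For $s\in\mathcal B$, define
$$\langle f,g\rangle=\sum_i\pi_if_ig_i,\qquad \pi_i=\frac{\eta\,\mathbf 1\{|\kappa_i-s|\le\eta'\}}{\pi N((\kappa_i-s)^2+\eta^2)} .$$
Note that $\int\pi_i\,ds\le1/N$. The part of the Poisson kernel outside the window is at most $2\eta/\eta'$ times the kernel at height $\eta'$. Write $\rho'$ for the density of $\rho$ at $s$, which is bounded above and below on $\mathcal B$. Lemma II.1 gives, in probability,
$$\textstyle\sum_i\pi_i,\ \langle\xi,\xi\rangle,\ \langle\xi,y\rangle=\rho'+o(1),\qquad \langle y,y\rangle=v\rho'+o(1). \tag{12}$$

Inside a window, $r=1+O(\eta')$. Lagrange's identity gives
$$\langle\psi,\psi\rangle\langle y,y\rangle-\langle\psi,y\rangle^2\le2\sum_{i<j}\pi_i\pi_jA_{ij}^2+O(\eta'^2)\langle\psi,\psi\rangle\langle y,y\rangle. \tag{13}$$
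Let $\Delta(s)$ be the increase of $a_i$ across the window. Each increment $a_{i+1}-a_i$ contributes for a set of $s$ of length at most $2\eta'$. Hence $\mathbb E\int_{\mathcal B}\Delta\,ds=O(\eta')$. By (11),
$$\mathbb E\int_{\mathcal B}\frac{\sum_{i<j}\pi_i\pi_jA_{ij}^2}{(\sum_i\pi_i)^2}\,ds=O(N\eta'^2)=o(1),$$
with $0/0=0$. Also $\mathbb E\int\langle\psi,\psi\rangle ds\le1$. So the right side of (13) tends to zero in measure, jointly in $s$ and the data.

Thus $\psi$ is within $o(1)$ of a multiple of $y$ in the window norm. By (12), again in measure,
$$\langle\xi-\psi,\xi-\psi\rangle\ge\langle\xi,\xi\rangle-\frac{\langle\xi,y\rangle^2}{\langle y,y\rangle}-o(1)=(1-1/v)\rho'-o(1).$$
The left side is nonnegative, so integrating proves (10) with the integral restricted to $\mathcal B$.

*Step 3: the remaining spectrum.* The measure $(1-1/v)\rho$ is dominated by both $\nu$ and $\rho$. By (5), its mass below $s_0+\delta^{1/3}$ is $O(\delta^{1/3})$. Elsewhere outside $\mathcal B$ we have $|\omega|\ge\delta^{1/3}/4$ and $\operatorname{Im}\omega<\delta$, so $\rho'=O(\delta^{1/3})$. Letting $\delta\to0$ proves (10). □

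The next lemma supplies the regularity needed to approximate $1/v$.

**Lemma II.4.** *For all $\eta\ge0$ and $d>0$, the curve $s\mapsto m(s+i\eta)$, $s\ge s_0+d$, has length at most $C/d$, where $C$ is absolute.*

*Proof.* The curve $s\mapsto\omega(s+i\eta)$ is the graph $u+ih(u)$ of a continuous semialgebraic function $h\ge0$. Let $\gamma_\eta$ be $\gamma$ plus $\eta/\pi$ times Lebesgue measure. On the graph, $\int|\omega-\lambda|^{-2}d\gamma_\eta\le1$, with equality where $h>0$.

Let $u_0$ be a critical point of $h$ with $h_0=h(u_0)>0$, and put $P_0=(u_0-\lambda)^2+h_0^2$. Differentiating the equality gives $\int(u_0-\lambda)P_0^{-2}d\gamma_\eta=0$. For another point $u+ih$ of the graph, put $P=(u-\lambda)^2+h^2$. Integrating $1/P\ge1/P_0-(P-P_0)/P_0^2$ yields
$$1\ge1-\big((u-u_0)^2+h^2-h_0^2\big)\int P_0^{-2}\,d\gamma_\eta .$$
So if $h\le h_0$, then $(h_0-h)^2\le h_0^2-h^2\le(u-u_0)^2$.

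The top of each bounded maximal interval of strict monotonicity is such a critical point. Hence $h$ changes on that interval by at most its width. Now consider the part of the graph with $|\omega|\le t$. Intervals contained in $[-t,t]$ contribute vertical variation at most $2t$. At most two other intervals contribute, each at most $t$. This part therefore has length at most $6t$.

Since $|dm|=|d\omega|/|\omega|^2$, and $|\omega|\ge d/4$ by (5), summing over dyadic values of $t$ proves the lemma. □

Our main upper bound follows.

**Theorem II.5.** *Under (1), for every fixed $k\ge1$,*
$$\mathrm{Err}_k\le\mathrm{OPT}+C_B\,k^{-2/3}+o(1),$$
*where $C_B$ depends only on $B$. Moreover, $\mathrm{OPT}=1/\Phi+o(1)$.*

*Proof.* We construct a polynomial $F$ of degree at most $k$, with $0\le F\le1$ on $[s_0,s_0+L]$, such that
$$\int(F-1/v)^2\,d\mu\lesssim k^{-2/3}. \tag{14}$$

*Step 1: construction.* Write $s=s_0+L\sin^2(\phi/2)$. Cutting $\phi\in[0,\pi]$ into $k$ equal parts gives cells $I_1,\dots,I_k$ of lengths $\ell_a\asymp L\min(a,k+1-a)/k^2$. Let $z_a$ be the point at height $\ell_a$ above the midpoint of $I_a$. Define
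$$\rho_a=\int\frac{\ell_a^2\,d\rho(s)}{|s-z_a|^2}=\ell_a\operatorname{Im}m(z_a),$$
and define $\nu^a$ and $\mu_a=\rho_a+\nu^a$ in the same way from $\nu$ and $\mu$. Up to constants, these dominate the masses of $I_a$. Put $c_a=\rho_a/\mu_a=1/v(z_a)$, with $z_{k+1}=z_k$ and $c_{k+1}=c_k$.

We have $\ell_b/\ell_a\lesssim1+|a-b|$ and $|z_a-z_b|\lesssim(1+|a-b|)^2\ell_b$. Hence
$$\mu_b\lesssim(1+|a-b|)^6\mu_a, \tag{15}$$
and the same holds for $\rho_a$ and $\nu^a$.

Extend the indicator of $I_a$ evenly in $\phi$. Convolve it with the Jackson kernel, the probability density proportional to $(\sin(j\phi/2)/\sin(\phi/2))^{12}$ with $j=\lfloor k/6\rfloor+1$ [9]. The result is a polynomial $T_a(s)$ of degree at most $k$. These polynomials sum to one, and $0\le T_a\lesssim(1+|a-b|)^{-12}$ on $I_b$. Set $F=\sum_ac_aT_a$.

On $I_b$, Jensen's inequality gives $(F-c_b)^2\le\sum_aT_a(c_a-c_b)^2$. Bound $(c_a-c_b)^2$ by $|a-b|$ times the sum of the squared increments between $a$ and $b$, and apply (15). This gives
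$$\int(F-1/v)^2d\mu\lesssim\sum_a\mathcal E_a,\qquad \mathcal E_a=\int_{I_a}(c_a-1/v)^2d\mu+\mu_a(c_{a+1}-c_a)^2 .$$

*Step 2: one cell.* We have $c_a^2\mu_a\le\rho_a$, $\int_{I_a}v^{-2}d\mu\le\rho(I_a)$ and $c_{a+1}\lesssim c_a$. So $\mathcal E_a\lesssim\rho_a$. The same argument with $1-c_a$ and $1-1/v$ gives $\mathcal E_a\lesssim\nu^a$.

For $a\ge2$, let $o_a$ be the maximum of $|m(z)-m(z_a)|$ over $z\in I_a\cup\{z_{a+1}\}$. We claim that
$$\mathcal E_a\lesssim\ell_ao_a. \tag{16}$$
Put $\epsilon=o_a/\operatorname{Im}m(z_a)$, so that $\ell_ao_a=\epsilon\rho_a$. If $\epsilon\ge1/2$, the claim follows from $\mathcal E_a\lesssim\rho_a$. Otherwise, $|1+\lambda m|\ge\lambda\operatorname{Im}m$ shows that each term of (3) changes by a factor $1+O(\epsilon)$ between $z_a$ and these points. Then $\mathcal E_a\lesssim\epsilon^2c_a^2\mu_a\le\epsilon\rho_a$.

*Step 3: cells far from $s_0$.* Let $\mathcal Q_a=(I_a\cup I_{a+1})\times(0,10\ell_a)$, with $I_{k+1}=\emptyset$. By averaging, some $s'$ in the middle third of $I_a$ satisfies
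$$\ell_a\,|m(s'+i\ell_a)-m(s')|\lesssim\iint_{\mathcal Q_a}|m'|.$$
On the segments from $z_a$ to $s'+i\ell_a$ and to $z_{a+1}$, the mean value inequality gives $|m'|\lesssim\ell_a^{-2}\iint_{\mathcal Q_a}|m'|$. Therefore
$$\ell_ao_a\lesssim\ell_a\int_{I_a}|dm|+\iint_{\mathcal Q_a}|m'| .$$
Cells with $J<a\le2J$ have length $\lesssim LJ/k^2$ and lie at distance $\gtrsim LJ^2/k^2$ from $s_0$. Applying Lemma II.4 at each height, and using (16),
$$\sum_{J<a\le2J}\mathcal E_a\lesssim\frac{LJ}{k^2}\cdot\frac{k^2}{LJ^2}=\frac1J .$$
So $\sum_{a>A}\mathcal E_a\lesssim1/A$ for every integer $1\le A\le k$.

*Step 4: cells near $s_0$.* The first $A$ cells have total length $d\asymp LA^2/k^2$. For $s\in I_b$ we have $|s-z_a|\gtrsim(1+|a-b|)\ell_a$, so $\sum_{a\le A}\ell_a^2/|s-z_a|^2\lesssim1$. When $s-s_0\ge2d$, the same sum is $\lesssim d^2/(s-s_0)^2$. By (5),
$$\sum_{a\le A}\mathcal E_a\lesssim\sum_{a\le A}\nu^a\lesssim d\int\frac{d\nu(s)}{s-s_0}\lesssim\frac{A^2}{k^2}.$$
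Taking $A=\lceil k^{2/3}\rceil$ proves (14).

*Step 5: the risk.* If $k$ exceeds a constant depending on $B$, then (4) and (14) give $2\rho(F)-\mu(F^2)\ge\Phi/2$. Thus $F/\rho(F)$ has bounded coefficients, and Lemma II.2 gives
$$\mathrm{Err}_k-o(1)\le\frac{\mu(F^2)}{\rho(F)^2}\le\frac1{2\rho(F)-\mu(F^2)}\le\frac1\Phi+C_Bk^{-2/3}.$$
For smaller $k$, use $F=1$ and enlarge $C_B$. Theorem II.3 now gives the first claim. The second follows because $\mathrm{OPT}\le\mathrm{Err}_k$ for every $k$. □

The constant $C_B$ does not depend on $\Gamma$ or on the condition number of $\Sigma$. The theorem does not say how large $n$ must be for a given $k$, and it assumes exact arithmetic.

### C. Comparison with Prior Methods

Unlike the projections of [3], [4], Algorithm 1 uses the labels. Its subspace is that of partial least squares [5], so our contribution is the analysis.

Recent work compares regression methods instance by instance. Up to constant factors, gradient descent dominates ridge regression [10], and PCR dominates monotone spectral filters [11]. Self-distillation is optimal among spectral shrinkage estimators in spiked models [12]. The closest work is by Lu, Goodhill and Hu [13], who use Krylov approximation to attain the risk of the best spectral filter in the proportional regime. These benchmarks are classes of spectral estimators. To our knowledge, the sharp rate in $k$, uniform over spectra and measured against (2), has not appeared in this literature.

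Several ingredients have precedents. Oracles that know an instance up to a symmetry appear in distribution estimation [14] and covariance estimation [15]. Formula (3) is a relative of the Ledoit–Péché overlap formula [16]. Lemma II.4 is in the spirit of length bounds for hyperbolically convex sets [17]. Section III-A adapts the reduction of adaptive queries to block Krylov spaces [18]. It parallels the optimality theory of first-order methods for designs with i.i.d. entries [19].

## III. Two Lower Bounds on Computation

Fix $q\ge2k$. A *$(k,q)$-method* reads $Y$ and accesses $X$ through at most $q$ adaptively chosen products with $X$ or $X^T$. The products with $X^T$ come in at most $k$ rounds, and the queries of a round are chosen together. The method may be randomized and may do unlimited other computation. It outputs a linear predictor.

Define $\mathrm{OPT}_{k,q}$ by restricting (2) to these methods. Algorithm 1 is one of them.

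### A. The Exact Tradeoff on Each Instance

Let $\Phi_k$ be the maximum of (4) over polynomials of degree at most $k$. Equivalently, $1/\Phi_k$ is the minimum of $\mu(F^2)$ over those with $\rho(F)=1$.

**Theorem III.1.** *Fix $k$, $q\ge 2k$ and $\varepsilon>0$. Under (1) and $\operatorname{tr}\Sigma^2\ge\varepsilon n$,*
$$\mathrm{OPT}_{k,q}=\mathrm{Err}_k+o(1)=1/\Phi_k+o(1).$$

*Proof.* The measure $\chi=N^{-1}\sum_j\lambda_j^2\nu_j$ has mass $w^2\ge\varepsilon/2$, bounded support, and density $\operatorname{Im}\omega/\pi\le w/\pi$. Hence, for polynomials of bounded degree, $\chi(F^2)$ is at least a constant times the squared norm of the coefficients. The same holds for $\mu$, since $\mu\ge\rho\ge\chi/(1+w)^2$.

Lemma II.2 now gives $\mathrm{OPT}_{k,q}\le\mathrm{Err}_k\le1/\Phi_k+o(1)$. For the space $\mathcal K$ built from all $n$ points, it also gives, in probability,
$$1+\min_{b\in\mathcal K}\|\beta-b\|_\Sigma^2=1/\Phi_k+o(1). \tag{17}$$

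For the converse, run a $(k,q)$-method on $(O_1XO_2,O_1Y)$, with independent Haar orthogonal matrices $O_1,O_2$. The first preserves the law of the data and the second rotates the instance. The resulting risk is thus at most the supremum in (2).

Reveal $O_1$ and $O_2$ only on the vectors handled so far. Conditionally, each remains uniform on the orthogonal complement of those vectors. In the original coordinates, each query and the final output are therefore combinations of earlier vectors and a uniform direction orthogonal to them. Generate that direction by projecting a fresh standard Gaussian vector, $\zeta_a\in\mathbb R^p$ or $\zeta_a'\in\mathbb R^n$.

Put $S=X^TX/N$. By induction on the queries, the output lies in $\mathcal K+\mathcal N$, where
$$\mathcal N=\operatorname{span}\big\{S^j\zeta_a,\ S^jX^T\zeta_a'/\sqrt N:\ 0\le j\le q,\ 1\le a\le q+1\big\}.$$

Consider the $\Sigma$-Gram matrix of these generators, divided by $N$. Entries involving different Gaussian vectors tend to zero. Up to $o(1)$, each diagonal block is one of the quadratic forms $\operatorname{tr}(\Sigma F(S)^2)/N$ and $\operatorname{tr}(\Sigma SF(S)^2)/N$. By (8), the second equals $\chi(F^2)+o(1)$. The first is at least the second divided by $\|S\|$. So the smallest eigenvalue of this matrix is bounded below, with probability tending to one.

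The space $\mathcal K+\mathbb R\beta$ has dimension at most $k+1$ and is independent of the Gaussian vectors. Each generator has inner product $O_P(1)$ with each member of a $\Sigma$-orthonormal basis of that space. The cosines of all angles between the two spaces are therefore $O_P(N^{-1/2})$. Hence, for all $b\in\mathcal K$ and $b'\in\mathcal N$,
$$\|\beta-b-b'\|_\Sigma^2\ge(1-o_P(1))\|\beta-b\|_\Sigma^2 .$$
Combining this with (17) and taking expectations completes the proof. □

The proof also shows why labels matter here. With fixed dimension and ensemble size, Gaussian RP, D²RP and the Gaussian version of [3] output a vector in a space of the form $\mathcal N$. When $\operatorname{tr}\Sigma^2\ge\varepsilon n$, they are asymptotically no better than predicting zero.

### B. The Exponent $2/3$ Is Optimal

**Theorem III.2.** *There is an absolute $c>0$ such that, for every $k\ge1$, some instances satisfying (1) with $\Gamma=B=1$ have*
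$$\mathrm{OPT}_{k,q}\ge\mathrm{OPT}+c\,k^{-2/3}-o(1)\qquad\text{for every fixed }q\ge 2k.$$

*Proof.* We place signal on alternate clusters of eigenvalues, spaced too closely for a polynomial of degree $k$ to separate. Choose an absolute constant $c_0$ small and then $C_0$ large. Put
$$t=\tfrac14k^{-2/3},\qquad A=\lceil C_0k^{2/3}\rceil,\qquad \alpha=c_0/A^2,\qquad \alpha'=c_0t^2\alpha .$$
For $1\le j\le A$, give $\Sigma$ the eigenvalue $t_j=t(1+j/A)$ with multiplicity $\lfloor\alpha N\rfloor$. Add $\lfloor\alpha'N\rfloor$ equally spaced eigenvalues in $[t/4,1]$. For each even $j$, set $\theta^2=\alpha$ on one eigenvector of $t_j$, and put no signal elsewhere.

For large $n$ we have $p\le n$ and $\|\beta\|^2\le A\alpha/t\le1$, and $\operatorname{tr}\Sigma^2/n$ is bounded below. Since $\Phi_k\le\Phi\le1$, Theorems II.5 and III.1 give $\mathrm{OPT}_{k,q}-\mathrm{OPT}\ge\Phi-\Phi_k-o(1)$. As $A\alpha\asymp k^{-2/3}$, by (4) it suffices to rule out a polynomial $F$ of degree at most $k$ with
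$$\int(F-1/v)^2d\mu\le c_1A\alpha, \tag{18}$$
where $c_1$ is a small absolute constant.

*Step 1: the filter alternates.* Put $r_j=t_j\sqrt\alpha$, and let $\mathcal I_j$ be the interval of real $s$ with $|\operatorname{Re}\omega(s)-t_j|\le r_j/2$. These intervals are disjoint and in increasing order. On $\mathcal I_j$, the condition $D\le1$ forces $\operatorname{Im}\omega\ge r_j/2$, and so $D=1$.

The other clusters contribute $O(\sum_{l\ge1}\alpha A^2/l^2)=O(c_0)$ to $D$. The equally spaced eigenvalues contribute at most $4\alpha'/r_j^2=O(c_0)$. Hence $|\omega-t_j|^2=r_j^2(1+O(c_0))$, and (3) gives
$$v=1+\mathbf 1\{j\text{ even}\}+O(\sqrt{c_0})\qquad\text{on }\mathcal I_j .$$
The equality in (6) gives $\operatorname{Re}Z'\gtrsim1$ there, so $|\mathcal I_j|\gtrsim r_j$. The density of $\rho$ on $\mathcal I_j$ is $\gtrsim r_j/t^2$. Thus $\mu(\mathcal I_j)\gtrsim\alpha$.

Cauchy–Schwarz gives $|s-\tau-\omega(s)|\le w$, and here $w\le t/10$. So every $\mathcal I_j$ lies in $\tau+[0.9t,2.1t]$. Under (18), all but $A/8$ of these intervals contain a point with $|F-1/v|\le0.1$. At such a point, $F\ge0.85$ if $j$ is odd and $F\le0.65$ if $j$ is even. Therefore $F-3/4$ has at least $A/2$ zeros in $\tau+[0.9t,2.1t]$, and has absolute value at least $0.1$ at some point $s^*$ of that interval.

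*Step 2: a polynomial cannot follow it.* The equally spaced eigenvalues and $D\le1$ force $\operatorname{Im}\omega\gtrsim\alpha't^2$ whenever $\operatorname{Re}\omega\in[t/4,1]$. So $\mu$ has density $\gtrsim\alpha't^2$ on $\mathcal I=\tau+[t/2,3/4]$. Also, (18) gives $\mu(F^2)\lesssim1$.

We use two classical inequalities for a polynomial of degree $k$ on an interval of length comparable to one [9]. Its maximum is $O(k)$ times its $L^2$ norm. At a complex point within distance $d\le1$ of the interval, its modulus is at most $e^{O(k\sqrt d)}$ times that maximum. Applied on $\mathcal I$, they give
$$|F-3/4|\le A^{O(1)}e^{O(k\sqrt t)}$$
on the disc of radius $4t$ about $s^*$. By Jensen's formula, $F-3/4$ has $O(\log A+k^{2/3})$ zeros within distance $2t$ of $s^*$. For large $C_0$ this is less than $A/2$, a contradiction. □

## IV. Conclusion and Future Work

For Gaussian regression under (1), with $k$ fixed and $n\to\infty$, the best worst-case gap to the rotation-invariant optimum among $(k,q)$-methods is $\Theta(k^{-2/3})$. A $k$-dimensional projection of the form $(WX)^T$ attains it. When $\operatorname{tr}\Sigma^2$ is of order $n$, the same projection is asymptotically optimal among these methods on each instance.

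We do not treat $k$ growing polynomially with $n$, non-Gaussian features such as those of kernel ridge regression, or algorithms that access individual rows of $X$. The optimal tradeoff in these settings is left for future work.
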